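# How Much Lower-Level Noise Is Free? A Sharp Threshold Separating Bilevel from Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Hao and Liu obtain the same rate, $\widetilde O(T^{-1/2}+\sqrt{\bar\sigma}\,T^{-1/4})$, for stochastic minimax and bilevel optimization. Noise in the lower-level problem enters the slow term even when everything else is exact. We ask how far this can be improved when the lower-level variable is a scalar and only lower-level derivatives in that variable are noisy, with error at most $\sigma$. The two problems have different answers. For bilevel optimization and $\sigma\le1$, we prove a lower bound of $\Omega(T^{-1/2}+(\sigma/T)^{2/5})$ for all randomized algorithms, and an upper bound of $\widetilde O(T^{-1/2}+(\sigma^2/T)^{1/3})$. Up to logarithmic factors, the noiseless rate is therefore attainable *if and only if* $\sigma\lesssim T^{-1/4}$. For minimax optimization we attain the optimal rate $\widetilde O((1+\sigma)T^{-1/2})$, so constant noise is free. The lower bound uses almost surely bounded noise and allows arbitrary reuse of samples. The exact bilevel rate above the threshold remains open.

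## 1 Introduction

We study the nonconvex-strongly-concave minimax problem

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=\max_y f(x,y)\tag{1}$$

and the nonconvex-strongly-convex bilevel problem

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{2}$$

Gong, Hao and Liu [1] analyze both problems in one framework. Their bound on $\|\nabla\Phi\|$ after $T$ iterations is $\widetilde O(T^{-1/2}+\sqrt{\bar\sigma}\,T^{-1/4})$, where $\bar\sigma$ collects the noise at both levels. It gives the noiseless rate when $\bar\sigma=O(T^{-1/2})$.

For minimax problems with high-dimensional $y$, lower-level noise alone can force the slow term [2]. However, both minimax experiments in [1] have a scalar $y$, and the known hard instances do not determine what lower-level noise costs in that case. This leads to our question.

**When the lower-level variable is a scalar, how much lower-level noise can be tolerated at the noiseless rate, and is the answer the same for (1) and (2)?**

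To isolate this noise, we take all derivatives involving $x$ to be exact. In (2) we also take $f$ to be exact. The dimension $d_x$ is unrestricted. Our contributions are as follows.

- We prove that finding an $\epsilon$-stationary point of (2) requires $\Omega(\epsilon^{-2}+\sigma\epsilon^{-5/2})$ oracle calls. Only two numbers in each response are noisy, namely $\partial_yg$ and $\partial^2_{yy}g$.
- We give an algorithm for (2) that uses $\widetilde O(\epsilon^{-2}+\sigma^2\epsilon^{-3})$ calls. Both bounds depart from $\epsilon^{-2}$ at $\sigma\asymp\sqrt\epsilon$, which determines the threshold.
- We give an algorithm for (1) that uses $\widetilde O((1+\sigma^2)\epsilon^{-2})$ calls. The two problems are thus polynomially separated, even at constant condition number.

## 2 Related Work

**Minimax Optimization.** For unrestricted $d_y$, bounded variance and condition number $\kappa$, the leading stochastic cost is of order $\kappa\sigma^2\epsilon^{-4}$ [2, 3, 4]. Zhou's lower bound [2] for zero-respecting algorithms is the closest to our setting, since its primal gradients are exact. It uses $\Theta(\epsilon^{-2})$ dual coordinates. Wu et al. [4] cover all randomized algorithms and identify a further cost of $\kappa^2\sigma^2\epsilon^{-2}$. In our setting only this latter noise term remains.

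**Bilevel Optimization.** Our smoothness assumptions go back to Ghadimi and Wang [5]. Known lower bounds are of order $\epsilon^{-4}$ with stochastic Hessian-vector products [6] and $\epsilon^{-6}$ with stochastic gradients alone [7, 8, 9]. The device of passing a hard function through the lower-level solution appears in this literature [6, 7]. These results allow noise in high-dimensional derivatives, which our oracle does not. We know of no earlier result under our assumptions that either improves on $\epsilon^{-4}$ or rules out $\epsilon^{-2}$.

**Stationary Points and Low Dimension.** Our chain links are adapted from Carmon et al. [10]. Random embeddings with clamped queries follow [10, 11], and our change of measure is the usual one for bandit lower bounds [12]. Improvements from low *total* dimension are studied in [13, 14, 15], whereas here only $y$ is low-dimensional. Our algorithms borrow Lipschitz cones from Piyavskii [16] and gradient tracking by noisy Hessians from [17]. Revising a model wherever descent stalls is reminiscent of Korf's real-time search [18].

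## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The notation $\widetilde O$ hides logarithmic factors, including those in the failure probability $\delta$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

**Settings.** Throughout, $y\in\mathbb R$, $\mu\le1\le\ell$ and $\epsilon\le1\le\Delta$. We assume $\Phi(0)-\inf\Phi\le\Delta$ and $|y^*(0)|\le1$, where $y^*(x)$ is the lower-level optimizer.

An oracle call specifies a point $(x,y)$ and either requests a fresh sample $\xi$ or reuses an earlier one. The algorithm sees the responses, but not $\xi$ itself. It may be randomized, may query anywhere, and knows $\ell,\mu,\Delta,\sigma$.

### 3.1 Assumptions for Minimax Optimization

**Assumption 3.1.** The function $f$ is $\ell$-smooth, and each $f(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 3.2.** The oracle returns $\nabla F$, where $F(x,y;\xi)=f(x,y)+Z(y;\xi)$, $\mathbb EZ'=0$, and $|Z'|\le\sigma$ almost surely.

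**Remark:** This is the case $\bar\sigma_x=0$ of [1], since $\nabla_xF\equiv\nabla_xf$ says that $F-f$ does not depend on $x$.

### 3.2 Assumptions for Bilevel Optimization

**Assumption 3.3.** The functions $f$ and $g$ are $\ell$-smooth, $|\partial_yf|\le\ell$, and each $g(x,\cdot)$ is $\mu$-strongly convex. Moreover $g\in C^2$, and $\nabla^2_{xy}g$ and $\partial^2_{yy}g$ are $\ell$-Lipschitz.

**Assumption 3.4.** The oracle returns $\nabla f$, $\nabla^2_{xy}g$, $\partial_yG$ and $\partial^2_{yy}G$. Here $G(x,y;\xi)=g(x,y)+Z(y;\xi)$, $\mathbb EZ'=\mathbb EZ''=0$, and $|Z'|,|Z''|\le\sigma$ almost surely.

**Remark:** We assume neither a lower bound on the noise nor a Lipschitz bound on $Z''$. Under Assumption 3.3, $\Phi$ is smooth with a constant depending only on $\ell,\mu$, and [5]

$$\nabla\Phi(x)=\Big(\nabla_xf-\frac{\partial_yf}{\partial^2_{yy}g}\,\nabla^2_{xy}g\Big)(x,y^*(x)).\tag{3}$$

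In both problems, evaluating one sample at $(x,y)$ and $(x',y)$ cancels the noise. Our algorithms reuse samples only to obtain these *exact differences*. If the coupling of $x$ and $y$ in the noisy objective is bilinear, as in our hard instance, no reuse is needed.

## 4 Algorithms and Main Results

### 4.1 Main Challenges and Design

**Main Challenges.** Standard stochastic lower bounds use noise to hide the next direction of a high-dimensional chain. Here every direction in $x$ is reported exactly, and the noise hides only a function of one variable. Theorem 4.4 shows that this is too little to slow down minimax optimization. A lower bound must therefore use a feature specific to (2).

**Design.** That feature is the multiplier $\partial_yf(x,y^*(x))$. It vanishes in (1), but in (2) it can be steered by $x$. We use it to build many long chains that look alike. A perturbation of $y^*$ of size $\epsilon$ makes one of them descend and the others ascend.

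Our algorithms work in the opposite way. When they stall, they presume that the current point is not stationary, record it, and continue without checking. A wrong presumption eventually produces a contradiction, and a noisy binary search then finds a stationary point among the records.

### 4.2 Lower Bound for Bilevel Optimization

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0,\ell_0>0$ such that the following holds. Let $\ell\ge\ell_0$, $\mu\le1/2$, $\epsilon\le\epsilon_0$ and $0\le\sigma\le1$. For every randomized algorithm making at most*

$$c\,\Delta\left(\frac1{\epsilon^2}+\frac{\sigma}{\epsilon^{5/2}}\right)$$

*calls, there is an instance satisfying Assumptions 3.3 and 3.4 on which its output is $\epsilon$-stationary with probability at most $3/8$.*

### 4.3 Algorithm for Bilevel Optimization

Let $\nu>0$ be a sufficiently small constant depending on $\ell,\mu$, and set

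$$\Sigma=\nu^3\epsilon,\qquad\gamma=\nu^4\epsilon,\qquad\eta=\nu^7\epsilon.$$

A preprocessing step (Lemma B.1) provides an estimate $\tilde y(x)$ within $\gamma$ of $y^*(x)$. The algorithm then runs in phases, starting from $\bar x=0$.

A phase at $\bar x$ sets $\bar y=\tilde y(\bar x)$ and $\tau=|\partial_yf(\bar x,\bar y)|$. If $\tau\le\nu\epsilon$, the phase is *short*. It outputs $\bar x$ when $\|\nabla_xf(\bar x,\bar y)\|\le\epsilon/2$, and otherwise moves a distance $\nu\epsilon$ along $-\nabla_xf(\bar x,\bar y)$.

If $\tau>\nu\epsilon$, the phase is *long*. Reflecting $y$ if necessary, assume $\partial_yf(\bar x,\bar y)>0$. Set $h=\Sigma/\tau$ and $\rho=\ell^2/\tau$, and average samples to get $\bar a$ within $h$ of $\partial^2_{yy}g(\bar x,\bar y)$. Write $y=\bar y+\varsigma d$, with $\varsigma=\pm1$ and $d\ge0$. The phase maintains two functions $u_\pm$, which define a computable model of $\partial_yg$:

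$$\Gamma(x,y)=\partial_yg(x,y)-\partial_yg(\bar x,y)+\bar a(y-\bar y)+\int_0^du_\varsigma .$$

Let $\hat y(x)$ be the root of $\Gamma(x,\cdot)$ in $[\bar y-\nu\tau,\bar y+\nu\tau]$, and let

$$D(x,y)=\nabla_xf-\frac{\partial_yf}{\partial_y\Gamma}\,\nabla^2_{xy}g .$$

> **Algorithm 1** (a long phase)
>
> Set $x=\bar x$, $u_\pm(d)=-\rho d$ and $k_{\max}=\lfloor\nu^2\tau/\eta\rfloor$. For $k=0,\dots,k_{\max}$:
>
> 1. Find $y=\bar y+\varsigma d$ within $\gamma$ of $\hat y(x)$ by bisection.
> 2. If $y\le\tilde y(x)-\Sigma$, **search**.
> 3. If $y\ge\tilde y(x)+\Sigma$ or $k=k_{\max}$, start the next phase at $x$.
> 4. If $\|D(x,y)\|>\epsilon/2$, set $x\leftarrow x-\eta D/\|D\|$.
> 5. Otherwise *mark* $(x,y)$. If $u_\varsigma(d)+h>\rho d$, **search**. If not, set $u_\varsigma(\cdot)\leftarrow\max\{u_\varsigma(\cdot),\,u_\varsigma(d)+h-\rho|\cdot-d|\}$.

The search, specified in Appendix B, outputs a marked point and ends the algorithm.

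**Theorem 4.2.** *Under Assumptions 3.3 and 3.4, this algorithm outputs an $\epsilon$-stationary point with probability at least $1-\delta$, using*

$$\widetilde O\left(\frac{\Delta}{\epsilon^2}+\frac{\Delta\sigma^2}{\epsilon^3}\right)$$

*calls. The hidden constants depend only on $\ell$ and $\mu$.*

Solving both theorems for $\epsilon$ gives the threshold.

**Corollary 4.3.** *Fix $\ell\ge\ell_0$, $\mu\le1/2$ and $\Delta$, and let $\sigma=T^{-\alpha}$ with $\alpha\ge0$. Accuracy $\widetilde O(T^{-1/2})$ is attainable for (2), with $T$ calls and probability $2/3$, if and only if $\alpha\ge1/4$.*

### 4.4 Algorithm for Minimax Optimization

Let $\kappa=\ell/\mu$. To describe the algorithm, rescale $f$ so that $\ell=1$, and set

$$h=\mu\epsilon/100,\qquad\eta=\mu h,\qquad N=\lceil\Delta/h^2+\kappa\rceil.$$

First find $\bar y$ with $|\partial_yf(0,\bar y)|\le h$. A *state* consists of a point $x$, a sign $\varsigma$, and a stack of points $r_0,\dots,r_{k-1}$. Define

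$$y_j=\bar y+\varsigma jh,\qquad d_j(x)=\varsigma\big(\partial_yf(x,y_j)-\partial_yf(r_j,y_j)\big).$$

Let $\mathcal S=\{i_0,i_1,\dots\}$, where $i_0=0$ and $i_{n+1}=\lfloor(1+\mu)i_n\rfloor+1$.

> **Algorithm 2**
>
> Set $x=r_0=0$ and $k=\varsigma=1$. Repeatedly apply the first rule that fits.
>
> 1. If $d_{k-1-i}(x)<\mu hi$ for some $i\in\mathcal S$ with $i<k$: pop the stack if $k>1$, and flip $\varsigma$ if $k=1$.
> 2. If $\|\nabla_xf(x,y_k)\|\le\epsilon/2$: *mark* the state, then pop if $k>1$ and **search** if $k=1$.
> 3. Push $r_k=x$, move $x$ a distance $\eta$ along $-\nabla_xf(x,y_k)$, and increase $k$ by one. After the $N$-th such step, **search**.

This search is specified in Appendix C.

**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, Algorithm 2 outputs an $\epsilon$-stationary point with probability at least $1-\delta$, using*

$$\widetilde O\left(\frac{\kappa^3\ell\Delta+\kappa^2\sigma^2}{\epsilon^2}\right)$$

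*calls.*

**Remark:** The dependence on $\epsilon$ and $\sigma$ is optimal up to logarithms. The cost $\epsilon^{-2}$ is necessary without noise [10]. For the cost $\sigma^2\epsilon^{-2}$, let $\sigma\ge8\epsilon$ and take $F=xy-y^2/2+\xi y$, where $\xi\in\{\pm\sigma/2\}$ has mean $\pm2\epsilon$. Since $\Phi'(x)=x+\mathbb E\xi$, a solution reveals the sign of this mean.

**Table 1.** Rates in our setting for $0<\sigma\le1$, omitting logarithms.

| Problem | Bound from [1] | Our upper bound | Lower bound | Noiseless rate attainable |
|---|---|---|---|---|
| Minimax | $T^{-1/2}+\sqrt\sigma\,T^{-1/4}$ | $T^{-1/2}$ | $T^{-1/2}$ [10] | for all $\sigma\le1$ |
| Bilevel | $T^{-1/4}$ | $T^{-1/2}+(\sigma^2/T)^{1/3}$ | $T^{-1/2}+(\sigma/T)^{2/5}$ | iff $\sigma\lesssim T^{-1/4}$ |

The minimax entry for [1] comes from the proof of its Theorem 4.1. Its bilevel bound also assumes a positive noise floor, and its noise parameter is of constant order whenever the Hessian is noisy.

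## 5 Theoretical Analysis

We first construct the hard instance and then state the lemmas behind the algorithms. Proofs of the lemmas are in the appendices.

### 5.1 The Hard Instance

Here and in Appendix A, $c$ and $C$ denote absolute constants. Set

$$W=\Big\lfloor\frac1{2\epsilon}\Big\rfloor,\quad N=\lfloor c\Delta W\rfloor,\quad S=c\sigma W,\quad M=\max\Big\{1,\Big\lfloor\frac S{160\sqrt W}\Big\rfloor\Big\}.$$

Then $M^2\le W$. The instance has $N$ stages, each containing $M$ chains of length $W$. In stage $i$, only chain $a_i\in\{1,\dots,M\}$ leads to the next stage.

**Chains.** Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $\theta'\le2$. Let $\chi(r)=1-\theta(|r|)$ and $\beta(r)=\int_{-\infty}^r\chi\in[0,4]$. Define the link

$$\lambda(p,q)=W^{-1}\big[\theta(-2Wp)\beta(-Wq)-\theta(2Wp)\beta(Wq)\big].$$

Both partial derivatives of $\lambda$ lie in $[-C,0]$, and

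$$\lambda=0,\ \nabla\lambda=0\ \text{ if }|p|\le\tfrac1{2W},\qquad\partial_q\lambda\le-1\ \text{ if }|q|\le\tfrac1W\le|p|.\tag{4}$$

For $u\in\mathbb R^W$, with $u_0=1$, let

$$K(u)=-4+\sum_{k=1}^W\lambda(u_{k-1},u_k)\in[-8,0].$$

**The hidden function.** Let $\varrho=1/(M+1)$ and $v_j=j\varrho$. For $1\le j\le M$, the window $\omega_j(y)=\chi(4(y-v_j)/\varrho)$ equals one on the *core* $|y-v_j|\le\varrho/4$. It vanishes outside the *cell* $|y-v_j|<\varrho/2$. For $0\le j\le M$, define a ramp $r_j$ by

$$r_j(-\infty)=0,\qquad r_j'(y)=\chi\big(1+4\operatorname{dist}(y,[v_j,v_{j+1}])/\varrho\big).$$

With $c_i=5i$, put

$$w_a=19+\sum_{j\ge a}r_j-\sum_{j<a}r_j-22\,\omega_a,\qquad w(y)=\sum_{i=1}^N(\chi w_{a_i})(y-c_i).$$

Since $0\le\sum_jr_j\le2$, we have

$$w_a\ge17\ \text{ outside cell }a,\qquad w_a\le-1\ \text{ on core }a.\tag{5}$$

Outside core $a$, every ramp with nonzero slope contributes with the sign of $y-v_a$. Hence

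$$\operatorname{sign}(y-v_a)\,w_a'(y)\ge1\quad\text{for }y\in[0,1]\text{ outside core }a.\tag{6}$$

**The visible function.** Choose smooth functions as follows, with absolute constants $A'\gg A\gg1$.

- $P$ is convex and vanishes on $[v_1,v_M]$. Its slope is $-A$ on $(-\infty,0]$ and $A$ on $[1,\infty)$, and $P''\le CAM$.
- $Q$ is convex and vanishes on $[1,2]$. Its slope is $-1$ on $(-\infty,0]$ and $1$ on $[3,\infty)$.
- $m:\mathbb R\to[1,6]$ is nondecreasing, $m'=1$ on $[0,3]$, and $m'$ has compact support.
- $\psi(0)=0$ and $\psi'(b)=\theta(2W|b|)(1-\theta(b-1))$.

Let $z$ collect the *gates* $b_1,\dots,b_N$ and the chain vectors $u_{ij}\in\mathbb R^W$. Set $b_0=3$, $b_{N+1}=0$ and $\alpha_i=\theta(b_{i-1})(1-\theta(b_i))$. Define

$$\begin{aligned}V(z,t,y)={}&Q(t)+P(y-c_1)+\sum_{i=1}^N\theta(b_i)\big[P(y-c_{i+1})-P(y-c_i)\big]\\&+\sum_{i=1}^N\big[-A'\psi(b_i)+\lambda(b_{i+1},b_i)+\lambda(u_{i,a_i,W},b_i)\big]\\&+\theta(t)\sum_{i=1}^N\sum_{j=1}^M\alpha_i\,\omega_j(y-c_i)K(u_{ij}),\\B(z,t,y)={}&m(t)\sum_{i=1}^N\alpha_i\,\chi(y-c_i).\end{aligned}$$

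**The bilevel problem.** The upper-level variable is $x=(x',t,s)$. For each entry $z_e$ of $z$, the vector $x'$ has a separate block of $n$ coordinates, with $n$ large. Choose one index $k_e$ in each block. Let $R=C_0\sqrt{N+W}$ for a large constant $C_0$, and let $z_e(x')$ be coordinate $k_e$ of the clamped vector $\chi(\|x'\|/R)\,x'$. Set

$$\begin{aligned}f(x,y)&=\frac1W\Big[V(z(x'),t,y)+\tfrac12(\|x'\|-R/2)_+^2\Big]+B(z(x'),t,y)\,(y-s)\chi(y-s),\\g(x,y)&=\frac12(y-s)^2-\frac1W\int_0^yw.\end{aligned}$$

The lower-level solution satisfies $y^*-s=w(y^*)/W\in[-1,1]$. Writing $H=V+Bw$, we obtain

$$W\Phi(x)=H(z(x'),t,y^*(s))+\tfrac12(\|x'\|-R/2)_+^2.\tag{7}$$

**The noise.** If $S<160\sqrt W$, let $G=g$. Otherwise, obtain $G$ by replacing $w$ in $g$ with

$$\hat w(y)=\sum_{i=1}^N\Big[\chi\cdot\Big(19+S\sum_{j=0}^M\xi'_{ij}r_j-\frac SM\sum_{j=1}^M\xi_{ij}\omega_j\Big)\Big](y-c_i).$$

The $\xi_{ij},\xi'_{ij}$ are independent random signs. The mean of $\xi'_{ij}$ is $1/S$ for $j\ge a_i$ and $-1/S$ otherwise. The mean of $\xi_{ij}$ is $22M/S$ for $j=a_i$ and zero otherwise. Thus $\mathbb E\hat w=w$.

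**Lemma 5.1.** *The instance satisfies Assumptions 3.3 and 3.4 with $\mu=1/2$ and an absolute constant $\ell_0$. Its initial gap is at most $\Delta$, and $y^*(0)=0$.*

**Lemma 5.2.** *Every $\epsilon$-stationary point has $b_i>2$ for all $i\le N$.*

**Lemma 5.3.** *Draw all $a_i$ and $k_e$ independently and uniformly, and let $T_0=\lfloor MW/100\rfloor$. For sufficiently large $n$, an algorithm making at most $NT_0/2$ calls outputs a point with $b_N>2$ with probability at most $3/8$.*

*Proof of Theorem 4.1.* We have $NT_0/2\ge c\Delta(\epsilon^{-2}+\sigma\epsilon^{-5/2})$. The three lemmas bound the success probability by $3/8$ on average over admissible instances. The same bound therefore holds for at least one instance. ∎

### 5.2 Proof Sketch of Theorems 4.2 and 4.4

In both algorithms, each marked point has an unknown scalar *excess* that can be sampled with error at most $\sigma$. A marked point is $\epsilon$-stationary if its excess is at most $2h$ in absolute value. The next lemma locates such a point.

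**Lemma 5.4.** *Suppose each of the numbers $q_1,\dots,q_J$ can be sampled without bias and with error at most $\sigma$.*

*(a) If $q_1\le2h$, $q_J\ge-2h$, and $q_{j+1}\le q_j+h$ for all $j$, then $\lceil\log_2J\rceil$ estimates of accuracy $h$ suffice to find $j$ with $|q_j|\le2h$.*

*(b) If some prefix sum is at least $6Jh$, then $\widetilde O(J+\sigma^2/h^2)$ samples suffice to find $j$ with $q_j>h$, with high probability.*

For bilevel optimization, the model is informative only while $\hat y$ stays within $O(\epsilon)$ of $y^*$. This limits the progress of a phase.

**Lemma 5.5.** *If all estimates are accurate, a long phase either outputs an $\epsilon$-stationary point or decreases $\Phi$ by at least $\tau\Sigma/4$. It moves $x$ by at most $\nu^2\tau$ and uses $\widetilde O(\tau/\epsilon+\sigma^2\tau^2/\epsilon^2)$ calls.*

Summing over phases gives Theorem 4.2. In the minimax case, concavity keeps the analysis valid even far from $y^*(x)$, so a single run suffices.

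## 6 Conclusion

With a scalar lower-level variable, the noiseless rate survives lower-level noise of constant size in minimax optimization, but only of size $T^{-1/4}$ in bilevel optimization. Both thresholds are sharp up to logarithms.

Above the bilevel threshold our bounds do not match: at constant noise the complexity lies between $\epsilon^{-5/2}$ and $\epsilon^{-3}$. Our algorithms also need the noise level, unlike those of [1], and they reuse samples when the coupling is not bilinear.

## References

[1] X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. NeurIPS 2025. arXiv:2509.15399.

[2] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[3] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

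[4] W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[5] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[6] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[7] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML 2024.

[8] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[9] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[11] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

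[12] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[13] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT 2020.

[14] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT 2023.

[15] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[16] S. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, 1972.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT 2020.

[18] R. Korf. Real-time heuristic search. *Artificial Intelligence*, 1990.

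## Appendix A. Proofs of Section 5.1

### A.1 Proof of Lemma 5.1

We have $|w|\le C$, $|w'|\le CM$ and $|w''|\le CM^2\le CW$. For large $W$, the function $\partial^2_{yy}g=1-w'/W$ therefore lies in $[1/2,3/2]$ and is $C$-Lipschitz. All other second derivatives of $g$ are constant. Since $w$ vanishes near zero, $y^*(0)=0$.

At any point, at most two ramps of a stage have nonzero slope, and at most one window is nonzero. In the noisy case this gives $|\hat w|,|\hat w'|\le CS$. Both noise terms are then at most $2CS/W\le\sigma$, if the constant in $S$ is small.

We next show that $\|\nabla^2V\|\le CW$, taking its three lines in turn.

- In the first line, each bracket is bounded by $5A$. At most two brackets have nonzero derivative at any $y$.
- In the second line, each term has Hessian of norm $O(W)$, and each variable occurs in boundedly many terms.
- In the third line, at most one pair $(i,j)$ is active. Its second derivatives are $O(M^2+M\sqrt W+W)$, because $|K|\le8$, $\|\nabla K\|\le C\sqrt W$ and $\|\nabla^2K\|\le CW$.

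The same inspection gives $|\partial_yV|\le CM$ and $\|\nabla_zV\|\le C\sqrt{N+W}$. The functions $B$ and $r\mapsto r\chi(r)$ are bounded together with their first two derivatives. The clamp has first derivative $O(1)$ and second derivative $O(1/R)$. The radial penalty is half the squared distance to a ball, so it is $1$-smooth. By the chain rule, $f$ is $C$-smooth and $|\partial_yf|\le C$.

Finally, $\psi\le3$ gives $H\ge-CN$, while $H(0,0,0)\le C$. By (7), the gap is at most $CN/W\le\Delta$. ∎

### A.2 Proof of Lemma 5.2

Suppose $\|\nabla\Phi(x)\|\le\epsilon$, so that $W\|\nabla\Phi(x)\|\le1/2$. By (7),

$$(\|x'\|-R/2)_+\le\tfrac12+C\sqrt{N+W}\le R/16.$$

Thus the clamp is the identity near $x'$, and the penalty has gradient $\vartheta x'$ with $0\le\vartheta\le1/8$. Also $dy^*/ds\ge2/3$. At $y=y^*(s)$ it follows that

$$|\partial_tH|<1,\qquad|\partial_yH|<1,\qquad\partial_{z_e}H>-1\ \text{ whenever }z_e\le2.\tag{8}$$

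Call gate $i$ *open* if $b_i>2$ and *closed* if $|b_i|<1/W$. If it is neither, then $\psi'(b_i)=1$ and

$$\partial_{b_i}H\le-A'+10A+C\le-1,$$

contradicting (8). At a closed gate, all contributions to $\partial_{b_i}H$ are nonpositive. If gate $i+1$ were open, the link $\lambda(b_{i+1},b_i)$ would contribute at most $-1$. So the open gates form a prefix.

Suppose some gate is closed, and let $i$ be the first. Write $a=a_i$ and translate $y$ by $c_i$. Up to an additive constant, the dependence of $H$ on $t$, $y$ and the chains of stage $i$ is

$$Q(t)+P(y)+m(t)\chi(y)^2w_a(y)+\theta(t)\sum_j\omega_j(y)K(u_{ij})+\lambda(u_{i,a,W},b_i).$$

The following cases are exhaustive, and each contradicts (8).

1. **$y\notin[0,1]$.** All windows vanish, so $|\partial_yH|\ge A-C\ge1$. Here $C$ does not depend on $A$.
2. **$y\in[0,1]$ is outside core $a$, and either $t\le1$ or $y$ is in cell $a$.** Since $K\le0$, every nonzero contribution to $\partial_yH$ has the sign of $y-v_a$. By (6) and $m\ge1$, we get $|\partial_yH|\ge1$.
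3. **$y\in[0,1]$ is outside cell $a$, and $t\ge1$.** For $t\le3$, (5) gives $\partial_tH\ge17-2\cdot8=1$. For $t\ge3$, we have $\partial_tH\ge Q'(t)=1$.
4. **$y$ is in core $a$, and $t\le2$.** By (5), $\partial_tH\le Q'(t)-m'(t)\le-1$.
5. **$y$ is in core $a$, and $t\ge2$.** The coefficient of $K(u_{ia})$ is one. Take the first entry of $(u_{ia1},\dots,u_{iaW},b_i)$ with absolute value below $1/W$. By (4), its partial derivative is at most $-1$.

Hence all gates are open. ∎

### A.3 Proof of Lemma 5.3

A query is *in stage $i$* if $|y-c_i|<2$. It is *in cell $(i,j)$* if $y-c_i$ lies in cell $j$. Each query is in at most one stage. Let $T\le NT_0/2$ be the number of calls.

**Step 1: coordinates are revealed one at a time.** Regard $b_0$ as revealed initially. Count the queries in cell $(i,j)$ made after $b_{i-1}$ is revealed, and declare $u_{ijk}$ revealed at the $k$-th of them. Declare $b_i$ revealed together with $u_{i,a_i,W}$. The revealed gates always form a prefix.

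Define a *truncated oracle* that first makes this update and then answers with every unrevealed variable replaced by the constant zero.

Call a query *lucky* if some variable unrevealed before it has $|z_e|>1/(2W)$. On any other query, the true and truncated answers agree. To see this, note the following.

- By (4), a link whose first argument was unrevealed vanishes with its gradient. So do $\theta(b_i)$ and $\psi(b_i)$ for an unrevealed gate.
- Chain $(i,j)$ contributes only if the query is in its cell and $b_{i-1}$ was already revealed. In that case its next variable has just been revealed.
- In the other links, a revealed first argument implies a revealed second argument.

With the truncated oracle, the interaction does not depend on $k_e$ until $z_e$ is revealed. A clamped vector has norm at most $2R$, so at most $16R^2W^2$ of its coordinates exceed $1/(2W)$ in absolute value. Treating the output as one more query, the probability of any lucky query is at most

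$$(T+1)\,N(MW+1)\,\frac{16R^2W^2}{n}\le\frac18$$

for large $n$. Outside this event the two interactions coincide. An output with $b_N>2$ then requires at least $W$ queries in every cell $(i,a_i)$.

**Step 2: the correct cell is hard to find.** Work with the truncated oracle. Call stage $i$ *cheap* if at least $W$ of its first $T_0$ queries are in cell $(i,a_i)$. In the noiseless case $T_0<W$, so no stage is cheap.

In the noisy case, fix $i$. Condition on the algorithm's seed, all indices $k_e$, and all data of the other stages. Consider a reference experiment in which the link $\lambda(u_{i,a_i,W},b_i)$ is deleted, $b_i$ is never revealed, and all signs of stage $i$ are fair. Its law $\mathbb P_0$ does not depend on $a_i$.

Let $E_a$ be the event that cell $(i,a)$ receives at least $W$ of the first $T_0$ queries in stage $i$. At most $M/100$ of these events occur together, so

$$\frac1M\sum_a\mathbb P_0(E_a)\le\frac1{100}.$$

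Let $\mathbb P_a$ be the law when $a_i=a$. Until the $W$-th query in cell $(i,a)$, the two experiments differ only in the distribution of the signs. A query in stage $i$ reads at most the $M+1$ signs $\xi'_{ij}$ of one sample, together with the sign $\xi_{ij}$ of its own cell. Signs that are read again add no information.

Draw each kind of sign in order of first use. Then $E_a$ depends on at most $T_0(M+1)$ signs with mean $\pm1/S$, at most $W$ signs with mean $22M/S$, and signs that are fair in both experiments. A sign with mean $b$ has relative entropy at most $b^2$ with respect to a fair sign. The total relative entropy is therefore at most

$$\frac{T_0(M+1)+484\,WM^2}{S^2}\le\frac{485}{160^2}<\frac1{50}.$$

Pinsker's inequality gives $\mathbb P_a(E_a)\le\mathbb P_0(E_a)+1/10$. Averaging over $a$, stage $i$ is cheap with probability less than $1/8$.

**Step 3: counting.** By Markov's inequality, with probability at least $3/4$, fewer than $N/2$ stages are cheap. On this event, completing all stages takes more than $NT_0/2$ calls. The success probability is thus at most $1/4+1/8$. ∎

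## Appendix B. Analysis of Algorithm 1

By Hoeffding's inequality, an estimate of accuracy $h$ costs $\widetilde O(1+\sigma^2/h^2)$ samples. Both algorithms form polynomially many estimates. By a union bound, we may assume they are all accurate. In this appendix $C$ depends only on $\ell$ and $\mu$, and not on $\nu$.

### B.1 Technical Lemmas

*Proof of Lemma 5.4.* (a) Maintain indices $a\le b$ with $q_a\le2h$ and $q_b\ge-2h$. While $a<b$, estimate $q_j$ at $j=\lfloor(a+b)/2\rfloor$. If the estimate is nonnegative, set $b=j$. Otherwise $q_{j+1}\le2h$, and we set $a=j+1$. When $a=b$, this index has $|q_a|\le2h$.

(b) Take $\widetilde O(1+\sigma^2/(Jh^2))$ samples per index. By Hoeffding's inequality, this estimates every prefix sum to within $Jh$. The prefix with the largest estimated sum has true mean at least $4h$.

Now repeatedly split the current interval into two nearly equal parts. Estimate both means to within $h/\lceil\log_2(2J)\rceil$, sampling the indices equally, and keep the part with the larger estimate. One part always has mean at least that of the whole, so the total loss is at most $2h$. The final index has $q_j\ge2h$. Each round costs $\widetilde O(J+\sigma^2/h^2)$ samples. ∎

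**Lemma B.1.** *Let $X\ge1$. After $\widetilde O(X(\gamma^{-1}+\sigma^2\gamma^{-2}))$ calls, with high probability one can compute, for every $\|x\|\le X$, a value $\tilde y(x)$ within $\gamma$ of $y^*(x)$. Each such computation takes $\widetilde O(1)$ further calls.*

*Proof.* We have $|y^*(x)|\le Y:=1+\ell X/\mu$. Let $\phi=\partial_yg(0,\cdot)$ and $h_0=\mu\gamma/2$. Cover $[-Y-1,Y+1]$ by unit intervals.

On each interval, estimate $\phi$ at the left endpoint to within $h_0/2$, and sample $\phi'$ once at each of $J$ equally spaced points. The partial Riemann sums estimate all increments of $\phi$ with error $2\ell/J+\widetilde O(\sigma/\sqrt J)$. So $J=\widetilde O(\gamma^{-1}+\sigma^2\gamma^{-2})$ determines $\phi$ uniformly to within $h_0$.

Exact differences now give $\partial_yg(x,y)$ to within $h_0$. Apply Lemma 5.4(a) to its values on a grid of spacing $h_0/\ell$. This yields $\tilde y$ with $|\partial_yg(x,\tilde y)|\le\mu\gamma$, and strong convexity completes the proof. ∎

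### B.2 Proof of Lemma 5.5

**The model is regular.** Let

$$\mathcal R=\{\|x-\bar x\|\le\nu^2\tau\}\times\{|y-\bar y|\le\nu\tau\}.$$

On $\mathcal R$ we have $\partial_yf\in[\tau/2,2\tau]$. All iterates satisfy the bound on $x$, by the choice of $k_{\max}$.

The functions $u_\pm$ remain $\rho$-Lipschitz, and the test in line 5 preserves $u_\pm(0)=0$. Define

$$\varphi_\varsigma(d)=\varsigma\big(\partial^2_{yy}g(\bar x,\bar y+\varsigma d)-\bar a\big).$$

This function is $\rho$-Lipschitz because $\tau\le\ell$, and $|\varphi_\varsigma(0)|\le h$. Call $u_\varsigma(d)-\varphi_\varsigma(d)$ the *excess* at $\bar y+\varsigma d$. It can be sampled with error at most $\sigma$. The excess of a marked point means its value at the time of marking.

The error $E=\Gamma-\partial_yg$ depends only on $y$, and

$$E(\bar y+\varsigma d)=E(\bar y)+\int_0^d(u_\varsigma-\varphi_\varsigma),\qquad|E(\bar y)|\le\ell\gamma.\tag{9}$$

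Hence $E'$ is $2\rho$-Lipschitz, and on $\mathcal R$,

$$|E'|\le h+2\rho\nu\tau\le\nu^2+2\ell^2\nu\le\mu/2.$$

So $\partial_y\Gamma\in[\mu/2,2\ell]$. Since $\Gamma(\bar x,\bar y)=0$, the root $\hat y(x)$ exists, is $C$-Lipschitz, and lies within $C\nu^2\tau$ of $\bar y$. The points $y^*(x)$ and $y$ from line 1 also lie within $C\nu^2\tau$ of $\bar y$.

The map $D$ is $C$-Lipschitz on $\mathcal R$, because $\rho|\partial_yf|\le2\ell^2$. Therefore $\hat\Phi(x)=f(x,\hat y(x))$ is $C$-smooth, with gradient $D(x,\hat y(x))$.

**Each iteration decreases $\hat\Phi(x)$ by at least $\eta\epsilon/4$.** A step in line 4 decreases it by at least $\eta(\epsilon/2-C\gamma-C\eta)$, which suffices.

Consider an update in line 5. It requires $\rho d\ge u_\varsigma(d)+h\ge-\rho d+h$, so $d\ge h/(2\rho)$. At each $d'$, it raises $u_\varsigma(d')$ by an amount between $(h-2\rho|d'-d|)_+$ and $h$. So $\Gamma$ rises by at least $h^2/(4\rho)$ at $y$, and by at least

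$$\frac{h^2}{4\rho}-h\gamma\ge\frac{h^2}{8\rho}$$

at the old root. The root falls by at least $h^2/(16\rho\ell)$. Thus $\hat\Phi(x)$ falls by at least

$$\frac{\tau h^2}{32\rho\ell}=\frac{\nu^6\epsilon^2}{32\ell^3}\ge\frac{\eta\epsilon}4.$$

**An exit through line 3 makes true progress.** Initially $\hat\Phi(\bar x)=f(\bar x,\bar y)\le\Phi(\bar x)+2\tau\gamma$.

If $y\ge\tilde y(x)+\Sigma$, then $\hat y(x)-y^*(x)\ge\Sigma-2\gamma$. Hence

$$\Phi(x)\le\hat\Phi(x)-\tfrac\tau2(\Sigma-2\gamma)\le\Phi(\bar x)-\tau\Sigma/4.$$

If $k=k_{\max}$, then $y^*(x)-\hat y(x)\le\Sigma+2\gamma$, because line 2 did not apply. Since $k_{\max}\eta\ge\nu^2\tau/2$,

$$\Phi(x)\le\Phi(\bar x)+2\tau\gamma-\nu^2\tau\epsilon/8+2\tau(\Sigma+2\gamma)\le\Phi(\bar x)-\tau\Sigma/4.$$

**The search succeeds.** A marked point has $\|D\|\le\epsilon/2$ and $|y-y^*(x)|\le2\Sigma$. If its excess is at most $2h$ in absolute value, then (3) gives

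$$\|\nabla\Phi(x)\|\le\epsilon/2+C(\Sigma+\tau h)\le\epsilon.$$

At any time, the value $u_\varsigma(d)$ is attained in one of two ways. If it equals $-\rho d$, the excess at $d$ is at most $h$. Otherwise it is attained by the cone added at an earlier marked point, which we call the *parent*. Since $\varphi_\varsigma$ is $\rho$-Lipschitz, the excess at $d$ is then at most the parent's excess plus $h$.

Following parents backward from a marked point gives a known list of marked points. In chronological order, their excesses start at most $h$ and increase by at most $h$ per step. By Lemma 5.4(a), it suffices to exhibit one marked point with excess at least $-2h$.

If the search is called in line 5, the current point qualifies. Its excess exceeds $(\rho d-h)-(h+\rho d)=-2h$.

If it is called in line 2, then $\partial_yg(x,y)\le-\mu(\Sigma-\gamma)$ and $\Gamma(x,y)\ge-2\ell\gamma$. By (9),

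$$\int_0^d(u_\varsigma-\varphi_\varsigma)\ge\mu(\Sigma-\gamma)-3\ell\gamma\ge\mu\Sigma/2.$$

As $d\le\nu\tau$, the mean excess on $[0,d]$ is at least $\mu h/(2\nu)\ge7h$. Its mean over $J=\lceil2\rho d/h\rceil$ equally spaced points is then at least $6h$. Lemma 5.4(b) finds a point with excess greater than $h$. That point has a parent, and the parent's excess is positive.

**Cost.** Both $k_{\max}$ and $J$ are $O(\tau/\epsilon)$, and each iteration uses $\widetilde O(1)$ calls. Estimating $\bar a$ and searching add $\widetilde O(\tau/\epsilon+\sigma^2/h^2)$ calls. ∎

### B.3 Proof of Theorem 4.2

In a short phase, (3) gives $\|\nabla\Phi(\bar x)-\nabla_xf(\bar x,\bar y)\|\le C\nu\epsilon$. The phase therefore either outputs an $\epsilon$-stationary point or decreases $\Phi$ by at least $\nu\epsilon^2/4$.

Together with Lemma 5.5, this shows that each nonfinal phase moves $x$ by at most $4/(\nu\epsilon)$ times its decrease in $\Phi$. By induction over phases, all iterates have norm at most $X=4\Delta/(\nu\epsilon)+1$. With this $X$, Lemma B.1 costs $\widetilde O(\Delta\epsilon^{-2}+\Delta\sigma^2\epsilon^{-3})$ calls.

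There are $O(\Delta/\epsilon^2)$ short phases. Over the long phases, $\sum\tau=O(\Delta/\epsilon)$ and $\tau\le\ell$. Summing the costs in Lemma 5.5 proves the theorem. ∎

## Appendix C. Analysis of Algorithm 2

We prove Theorem 4.4 with $\ell=1$. To find $\bar y$, apply Lemma 5.4(a), with $h/2$ in place of $h$, to $-\partial_yf(0,\cdot)$ on a grid of spacing $h/2$ covering $[-1,1]$.

Write $q_j(x)=\varsigma\,\partial_yf(x,y_j)$ and $a_j=q_j(r_j)$, so that $d_j=q_j-a_j$ and $|a_0|\le h$. Each $q_j$ is $1$-Lipschitz, and

$$\mu h\le q_j(x)-q_{j+1}(x)\le h.\tag{10}$$

**Step 1: two invariants.** We claim that every state satisfies

$$a_j\ge a_{j-1}-h\quad(1\le j<k),\qquad d_j(x)\ge-\eta\quad(0\le j<k).\tag{11}$$

Pops preserve both properties, and a flip makes $d_0$ positive. Before a push, rule 1 has failed, so $d_{k-1}(x)\ge0$. Hence $a_k=q_k(x)\ge a_{k-1}-h$.

The first invariant and (10) give $d_j\le d_{j-1}+h$. For $0\le i<k$, let $i'$ be the largest element of $\mathcal S$ not exceeding $i$. Then $i-i'\le\mu i'$, so before the push,

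$$d_{k-1-i}(x)\ge d_{k-1-i'}(x)-h(i-i')\ge0.$$

The new entry has $d_k(x)=0$. Moving $x$ by $\eta$ therefore preserves (11).

**Step 2: a potential.** For $0\le l\le k$, let

$$\Psi_l=f(x,y_l)-h\sum_{j<l}a_j.$$

Concavity and smoothness give

$$hd_l(x)-h^2/2\le\Psi_{l+1}-\Psi_l\le hd_l(x).$$

In particular, (11) implies $\Psi_l\le\Psi_{l+1}+1.5h^2$. Initially $\Psi_k\le\Phi(0)$.

A push changes $\Psi_k$ by at most $-\eta\epsilon/2+\eta^2/2+h\eta\le-48.5h^2$. A pop raises it by at most $1.5h^2$, and a flip by at most $2.5h^2$. There are no more pops than pushes, and likewise for flips. After $N$ pushes we have $k\le N+1$, and thus

$$\Psi_l\le\Phi(0)-41Nh^2\qquad\text{for all }l\le k.\tag{12}$$

**Step 3: parents.** The *excess* of a state is $q_k(x)$. We assign known parents as follows.

- After a push, the excess does not increase, by (10) and $\eta=\mu h$. The parent is the preceding state.
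- After a pop under rule 1, triggered by $j=k-1-i$, the excess is at most $q_j(x)-\mu hi<a_j$. If $j\ge1$, the parent is the state at which $r_j$ was pushed, whose excess is $a_j$. If $j=0$, there is no parent and the excess is at most $h$.
- After a flip, (11) gives $0<d_0\le\eta$. The excess is at most $h+\eta-\mu h=h$, and there is no parent. The initial state also has excess at most $h$ and no parent.
- After a pop under rule 2, the excess increases by at most $h$. The parent is the preceding, marked state.

So the excess can increase along a line of ancestors only just after a marked state. The marked states in such a line have excesses that start at most $h$ and increase by at most $h$ per step.

If the last of them has excess at least $-2h$, Lemma 5.4(a) finds a marked state with $|q_k(x)|\le2h$. For this state,

$$\|\nabla\Phi(x)\|\le\|\nabla_xf(x,y_k)\|+2h/\mu\le\epsilon.$$

In particular, it suffices to find any state with excess greater than $h$. Such a state has a marked proper ancestor, and the last one has positive excess.

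**Step 4: the search.** If rule 2 calls the search, then $k=1$ and $d_0\ge0$. The current marked state has excess at least $a_0-h\ge-2h$, so Step 3 applies.

Otherwise, $N$ pushes have occurred. Estimate the current excess to within $h$. If the estimate exceeds $2h$, Step 3 applies.

If not, then $q_k(x)\le3h$, while $q_0(x)\ge-2h$ by (11). By (10), some $l\le k$ has $|q_l(x)|\le3h$. Strong concavity gives $f(x,y_l)\ge\Phi(x)-4.5\kappa h^2$. Combining this with (12),

$$h\sum_{j<l}a_j\ge41Nh^2-\Delta-4.5\kappa h^2\ge36Nh^2.$$

The list $a_1,\dots,a_{k-1}$ thus has length at most $N$ and a prefix sum of at least $35Nh$. Lemma 5.4(b) finds $j$ with $a_j>h$. This is the excess of the state at which $r_j$ was pushed, so Step 3 again applies.

**Step 5: cost.** There are at most $3N+1$ iterations. Each uses $O(\kappa\log N)$ calls, since $|\mathcal S\cap[0,N]|=O(\kappa\log N)$. Initialization and the search use $\widetilde O(N+\sigma^2/h^2)$ calls. Substituting $N=O(\kappa^2\Delta/\epsilon^2)$ and undoing the rescaling proves Theorem 4.4. ∎
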